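# The Price of Noise in Super-Resolution Off the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-resolution asks for the locations of $k$ point sources in $\mathbb R^d$, given noisy Fourier measurements with frequencies in a cube $[-R,R]^d$. For sources at Euclidean distance at least $\Delta$, Huang and Kakade showed that polynomially many random measurements with cutoff $R=O(\log(kd)/\Delta)$ suffice, provided that the noise is polynomially small. We determine how far their cutoff and their noise requirement can be relaxed together. For weights of constant size, we prove the following.

- In high dimension, and for all $R\gg\sqrt{\log k}/\Delta$, the largest noise that polynomially many nonadaptive measurements can tolerate is
$$k^{o(1)}\min\{1,\ e^{\pi R\Delta}/\sqrt k\}.$$
The noise exponent therefore vanishes exactly at $R=\log k/(2\pi\Delta)$.
- For all large $k$ and $d$, the cutoff needed to tolerate constant noise is $\Theta\big(\sqrt{n\log(e\min\{d,k\}/n)}/\Delta\big)$, where $n=\min\{d,\log k\}$. The lower bound holds even if every frequency in the cube is observed. When $d=k^{\Theta(1)}$, the logarithm in the Huang–Kakade cutoff is thus necessary for constant noise.

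The lower bounds come from one example, in which a source is imitated by small changes to the weights of many well-separated neighbors. The matching upper bounds are information-theoretic. They rest on a bandlimited randomized rounding and on a filter with optimal leakage in every dimension.

## 1 Introduction

We work in the model of Huang and Kakade [1]. A signal and its measurement function are
$$\mu=\sum_j w_j\delta_{x_j},\qquad f(s)=\sum_j w_je^{i\pi\langle x_j,s\rangle}.$$
Call the signal *admissible* if it has at most $k$ sources $x_j\in[-1,1]^d$, their pairwise Euclidean distances are at least $\Delta$, and the complex weights satisfy $\frac12\le|w_j|\le1$. Throughout, $k\ge8$ and $\Delta\le1$.

An algorithm with *cutoff* $R$ observes $\tilde f(s)=f(s)+\xi(s)$ at frequencies with $\|s\|_\infty\le R$. The noise satisfies $|\xi(s)|\le\epsilon$ for all $s$.

**Definition 1.1 (Noise tolerance).** An algorithm *tolerates noise* $\epsilon$ if, for every admissible signal and every such $\xi$, with probability at least $2/3$ it returns one point per source, each within $\Delta/4$ of its source.

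**Definition 1.2 (Access to measurements).** An algorithm is *nonadaptive* if it chooses its $m$ frequencies, possibly at random, before seeing any measurement. An *unrestricted* algorithm sees $\tilde f$ on the whole cube.

The algorithm of [1] is nonadaptive. Its guarantee requires $\epsilon=O(\Delta/(\sqrt d\,k^5))$, and its authors suggest that the restriction to small noise comes only from the analysis. This raises two questions. How much noise can be tolerated? Can the logarithm in the cutoff be removed? We show that each answer depends on the other.

### 1.1 This work

Write $\rho=\pi R\Delta$ for the normalized cutoff.

**Theorem 1.3 (Informal statement of Theorems 3.2 and 3.3).** *Let $d\ge k$ and $1/\Delta\ge\log k$, both at most polynomial in $k$, and let $\rho/\sqrt{\log k}\to\infty$. The largest noise tolerated by a nonadaptive algorithm with polynomially many measurements is $k^{o(1)}\min\{1,e^\rho/\sqrt k\}$.*

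| normalized cutoff | nonadaptive, polynomial $m$ | unrestricted |
|---|---|---|
| $\sqrt{\log k}\ll\rho\ll\log k$ | $k^{-1/2+o(1)}$ | $k^{-1/2+o(1)}$ |
| $\rho=\gamma\log k$, $0<\gamma\le\frac12$ | $k^{\gamma-1/2+o(1)}$ | between $k^{\gamma-1/2-o(1)}$ and $k^{O(\gamma^{2/3})-1/2}$ |
| $\rho\ge C\log k$ | $\Theta(1)$ | $\Theta(1)$ |

*Table 1: The largest tolerable noise in the setting of Theorem 1.3.*

For general $d$, define
$$n=\min\{d,\log k\},\qquad h=\log\frac{e\min\{d,k\}}{n},\qquad \Lambda=\sqrt{nh}.$$
We show that constant noise is tolerable when $\rho\ge C\Lambda$, while for $\rho\le c\Lambda$ noise of size $O(e^{-cn})$ defeats every algorithm. The threshold $\Lambda$ equals $\sqrt d$ for $d\le\log k$. It has order $\sqrt{\log k\,\log d}$ for $\log^2k\le d\le k$, and order $\log k$ for $d\ge k$.

### 1.2 Comparison to related work

**Low dimensions.** For $d=1$, a cutoff of order $1/\Delta$ suffices [2], and Moitra [3] found the sharp constant. Chen and Moitra [4] studied the plane. These thresholds do not grow with $k$.

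**Vandermonde matrices.** Under $\ell_\infty$ separation $\Delta_\infty$, Kunis, Möller, Peter and von der Ohe [5] proved full rank at cutoff $O(\log d/\Delta_\infty)$. Kunis, Nagel and Strotmann [6] made this quantitative, with a bound that decays faster than exponentially in $d$. The dimension-free bounds for the cube in [6, 7] require cutoff of order $d/\Delta_\infty$. The accompanying examples in [6] concern the unweighted matrix on the full grid, and do not constrain arbitrary algorithms.

**Sparse Fourier transforms.** The algorithms of [8, 9, 10] are efficient and tolerate noise comparable to the weights. The algorithm of Kalavasis, Kothari, Li and Zampetakis [10] uses frequencies of Euclidean norm $O(d^{5/2}\log k/\Delta)$. Our upper bounds use a much smaller cutoff, but our decoder is not efficient.

**High-dimensional lower bounds.** Regev and Vijayaraghavan [11] obtained the scale $\sqrt{\log k}$ for Gaussian mixtures by a pigeonhole argument in about $\log k$ dimensions. The bounds of Chen et al. [12] concern distributions without sparsity or separation. We know of no earlier lower bound in the model of [1] at the scale $\log k$, and of no earlier determination of the noise exponent.

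**Borrowed tools.** Lemma 2.1 is a classical interpolation formula, of the kind found in Boas [13] and in Logan's work on high-pass signals [14]. We sparsify it by Maurey's empirical method [15]. Spline kernels and diagonal dominance are used in [16]. Our filter starts from a Kaiser–Bessel type window [17]. Its extension to high dimension borrows from color-coding [18] and from the use of Möbius inversion and polynomial extrapolation in population recovery [19].

### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\|\tau\|$ for the total variation of a measure, and $\operatorname{sinc}u=\sin u/u$. Logarithms are natural. The constants $c,C>0$ may change from line to line.

In all proofs we multiply lengths by $1/\Delta$ and frequencies by $\pi\Delta$. Sources are then $1$-separated points of $[-1/\Delta,1/\Delta]^d$, and the exact measurements are
$$\hat\mu(s)=\int e^{i\langle s,x\rangle}d\mu(x),\qquad s\in[-\rho,\rho]^d.$$
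The same formula defines the transform of a measure on frequencies. We often use $\operatorname{sinc}^2u\le(1+u^2/3)^{-1}$ (Lemma A.1).

## 2 Warm-up

### 2.1 1-D case: imitating a source from a distance

On a bounded band, a source is indistinguishable from a suitable signed measure that stays away from it.

**Lemma 2.1.** *For $a,b>0$ there is a real discrete measure $\tau$ on $\{|x|\ge a\}$ with $\|\tau\|\le e^{ab}$ and $\hat\tau=1$ on $[-b,b]$.*

*Proof.* For $j\in\mathbb Z$, let
$$y_j=\frac{\pi j}{b},\qquad c_j=(-1)^j\frac{a\sinh(ab)}{b(a^2+y_j^2)}.$$
Let $\tau$ place mass $c_j/2$ at each of $\pm\sqrt{a^2+y_j^2}$. The partial fraction expansion of $\coth$ gives $\sum_j|c_j|=\cosh(ab)$.

For $|s|\le b$, the function $g(y)=\cos(s\sqrt{a^2+y^2})$ is entire and is $O(e^{b|\operatorname{Im}y|})$. Integration over large squares passing midway between the points $y_j$ shows that the residues of $g(y)/((y^2+a^2)\sin by)$ sum to zero. Since $g(\pm ia)=1$, this says that $\hat\tau(s)=\sum_jc_jg(y_j)=1$. ∎

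The atoms of $\tau$ are at most $\pi/b$ apart. So for large $b$ the separation condition excludes this example on the line.

### 2.2 The multivariate case: a toy example

In high dimension, each atom can have its own axis. Take $a=1$ and $b=\rho$. Draw $a_1,\dots,a_N$ independently from $|\tau|/\|\tau\|$, and put
$$x_j=a_je_j,\qquad \theta_j=\operatorname{sign}(\tau(\{a_j\}))\,\|\tau\|/N.$$
The points $0,x_1,\dots,x_N$ are $1$-separated. Yet at every frequency in the cube,
$$\mathbb E\Big|1-\sum_j\theta_je^{i\langle s,x_j\rangle}\Big|^2\le\frac{e^{2\rho}}N.$$
We can therefore delete a source at the origin and compensate, up to error $e^\rho/\sqrt N$, by slightly changing the weights of its neighbors.

Here is an outline of why this example is extremal. Suppose that $\sum_ju_j\delta_{x_j}$ has separated support and that its measurements are at most $\epsilon$. A good filter centered at $x_0$ gives roughly $|u_0|\le\epsilon+e^{-\rho}\sum_j|u_j|$. If the exponentials were orthonormal, we would also have $\sum_j|u_j|\le\sqrt k\,\epsilon$. The example shows that they are far from orthonormal. Nevertheless, a localized form of this $\ell_1$ inequality holds whenever $\rho\gg\sqrt{\log k}$ (Lemma 3.8).

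## 3 Main Results

### 3.1 The algorithm

Both upper bounds use the same procedure, with different sampling distributions.

> **Algorithm 1.** Input: a probability measure $\nu$ on the frequency cube, $m$, and $\epsilon$.
>
> 1. **Take measurements** at $m$ independent samples from $\nu$.
> 2. **Decode:** return the sources of any admissible signal that fits every measurement to within $\epsilon$.

**Definition 3.1.** The measure $\nu$ is *$\epsilon$-separating* if, whenever two admissible signals satisfy $\|\hat\mu_1-\hat\mu_2\|_{L^2(\nu)}\le\epsilon$, their sources can be paired off at distances at most $1/4$.

By Lemma A.2, a $3\epsilon$-separating measure makes Algorithm 1 tolerate noise $\epsilon$.

### 3.2 Guarantees

**Theorem 3.2 (Lower bounds).** *Let $\Delta\le1/\log k$. Suppose that an algorithm with normalized cutoff $\rho$ tolerates noise $\epsilon$, even if only for signals with positive weights.*

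*(a) If $d\ge k$ and the algorithm is nonadaptive with $m$ measurements, then*
$$\epsilon\le Ce^\rho\sqrt{\log(2m)/k}.$$

*(b) If $d\ge k$, then for every integer $t\ge3$,*
$$\epsilon\le C_t\,e^{\rho\sqrt t}\,k^{-1/2+1/t}\sqrt{\log k}.$$

*(c) For every $d$, if $\rho\le c\Lambda$, then $\epsilon\le Ce^{-cn}$.*

*Parts (b) and (c) hold for unrestricted algorithms. The constants $c,C$ are absolute.*

**Theorem 3.3 (Upper bounds).** *For every $d$, Algorithm 1 with a suitable $\nu$ and $m=\operatorname{poly}(k,d,\log(2/\Delta))$ has the following guarantees.*

*(a) For each $\eta>0$ there are $C_\eta$ and $k_\eta$ such that, if $k\ge k_\eta$ and $\rho\ge C_\eta\sqrt{\log k}$, it tolerates noise*
$$k^{-\eta}\min\{1,e^\rho/\sqrt k\}.$$

*(b) If $\rho\ge C\Lambda$, where $C$ is absolute, it tolerates noise $1/12$.*

*Proof (of Theorem 3.2).* We apply Lemma 3.5 to three families of sets. Since $\epsilon\le1/2$ always, we may assume that $k$ is large in (a) and (b), and that $n$ is large in (c).

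For (a), take $t=1$ and $N=\lfloor(k-1)/2\rfloor$ singletons.

For the other parts, a greedy choice gives at least $(Q/4)^{t/2}$ words in $[Q]^t$ at pairwise Hamming distance at least $t/2$, since each word excludes at most $2^tQ^{t/2}$ words. The graphs of these words are $t$-subsets of a set of size $d'=tQ$. Their symmetric differences have size at least $t$.

For (b), take $Q=4\lceil k^{2/t}\rceil$ and $N=\lfloor(k-1)/2\rfloor$. Then $d'\le8tk^{2/t}\le d$, and Lemma 3.5 gives the claim.

For (c), note that $1\le h\le n$. Take
$$Q=16\lceil e^{h/1000}\rceil,\qquad t=\Big\lfloor\frac n{100\log Q}\Big\rfloor,\qquad N=\lfloor Q^{t/4}\rfloor.$$
There are enough words because $Q/4\ge\sqrt Q$. For large $n$ we have $\log Q\le n/900$, so $t\ge9$ and $e^{n/445}\le N\le e^{n/400}$. Moreover,
$$t\le 10n/h,\qquad d'\le ne^{n/900},\qquad d'\le\tfrac{32}{277}\,ne^h\le d.$$
Lemma 3.5, with $\lfloor e^n\rfloor\le k$ in place of $k$, yields
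$$\epsilon\le Cn\exp\big(\sqrt{10}\,cn+33\sqrt{10n}-n/1800\big).$$
This proves (c) with $c=10^{-4}$. ∎

*Proof (of Theorem 3.3).* An algorithm may use a smaller cutoff than it is allowed. For (a), we may thus assume $\rho\le\frac12\log k$, and also $\eta\le1/10$. Apply Lemma 3.11 with $\delta=\eta/18$, and then Lemma A.2. For (b), combine Lemmas 3.6 and A.2. ∎

**Remark 3.4 (Size of the error).** The two signals in each hard instance have the same number of sources, and one source moves by distance $1$ in the original units. Theorem 3.2 therefore remains true if the accuracy $\Delta/4$ is relaxed to the constant $1/5$.

### 3.3 Key Lemmas

**Hiding a source.** The toy example can be detected at frequencies chosen with knowledge of the instance. To defeat all frequencies at once, we use many more neighbors than coordinates.

**Lemma 3.5.** *Let $\Delta\le1/\log k$, $d'\le d$ and $2N+1\le k$. Let $S_1,\dots,S_N$ be $t$-subsets of $[d']$ with $|S_j\triangle S_l|\ge t$ for $j\ne l$. Put $M=e^{(\rho+33)\sqrt t}$. If an algorithm tolerates noise $\epsilon$ for signals with positive weights, then*
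$$\epsilon\le CM\sqrt{E/N}.$$
*Here $E=\log(2m)$ for a nonadaptive algorithm, and $E=d'\log k$ for an unrestricted one.*

*Proof.* We may assume $M\le N/3$, since otherwise the bound is trivial. In particular, $\rho\le\log k$ and $t\le k$.

1\. We first truncate the measure of Lemma 2.1. Take $a=t^{-1/2}$ and $b=\rho+33$, so that $\|\tau\|\le M^{1/t}$. Put
$$L=\tfrac14\log k,\qquad \chi(x)=\operatorname{sinc}^{\lceil2\log k\rceil}(ex/L).$$
The function $\chi$ is the transform of a probability measure on $[-33,33]$, so $\widehat{\chi\tau}=1$ on $[-\rho,\rho]$. Also $|\chi|\le k^{-2}$ outside $[-L,L]$.

Let $\tau_0$ be the restriction of $\chi\tau$ to $[-L,L]$. Then $\|\tau_0\|\le M^{1/t}$, and $|\hat\tau_0-1|\le M^{1/t}k^{-2}$ on $[-\rho,\rho]$. Hence $\tau_0\ne0$, and telescoping gives
$$\Big|1-\prod_{i\in S_j}\hat\tau_0(s_i)\Big|\le tMk^{-2}\le M/k\qquad(s\in[-\rho,\rho]^d).\tag{1}$$

2\. Draw $x_1,\dots,x_N$ independently as follows. The coordinates of $x_j$ in $S_j$ are independent with law $|\tau_0|/\|\tau_0\|$, and the others vanish. Every nonzero coordinate has modulus at least $t^{-1/2}$, so $0,x_1,\dots,x_N$ are $1$-separated.

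Let $\theta_j$ be $\|\tau_0\|^t/N$ times the product of the signs of $\tau_0$ at the drawn coordinates. Set
$$p(s)=1-\sum_j\theta_je^{i\langle s,x_j\rangle}.$$
We have $|\theta_j|\le M/N\le1/3$, and (1) gives $|\mathbb Ep(s)|\le M/k$. By Hoeffding's inequality, on any fixed set of $m$ frequencies,
$$\max|p|\le CM\sqrt{\log(2m)/N}$$
with probability at least $0.9$.

The function $p$ depends on $d'$ coordinates and is $MtL$-Lipschitz for the sup norm. Apply the last bound to a grid of mesh $1/(tLk)$, which has $k^{O(d')}$ points. With probability at least $0.9$, we get $|p|\le CM\sqrt{d'\log k/N}$ on the whole cube.

3\. Put $c_\pm=\pm e_1/(2\Delta)$ and
$$\mu_\pm=\frac34\Big[\delta_{c_\pm}+\sum_j\delta_{c_\pm+x_j}+\sum_j(1+\theta_j)\delta_{c_\mp+x_j}\Big].$$
Since $\frac12\le L\le\frac1{4\Delta}$, both signals are admissible. Their weights are positive, and $|\hat\mu_+-\hat\mu_-|\le\frac32|p|$. A correct output has $N+1$ points with positive first coordinate for $\mu_+$, and $N$ such points for $\mu_-$.

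Give $\mu_-$ no noise. Give $\mu_+$ the noise $\hat\mu_--\hat\mu_+$ wherever this has modulus at most $\epsilon$, and no noise elsewhere. Run the algorithm on both signals with the same random bits. If $\epsilon$ exceeds the claimed bound, the two runs coincide with probability at least $0.9$. Their average success probabilities then sum to at most $1.1<4/3$, a contradiction. ∎

**A diagonally dominant kernel.** At constant noise, a count of nearly sparse vectors matches this construction.

**Lemma 3.6.** *There is a $\frac14$-separating measure on $[-C\Lambda,C\Lambda]^d$.*

*Proof.* For integers $J\ge1$ and $\ell\ge2$, let $K(x)=\prod_i\operatorname{sinc}^{2\ell}(14\sqrt J\,x_i)$. This is the transform of a probability measure $\nu$ with cutoff $28\ell\sqrt J$, and
$$0\le K(x)\le e^{-\ell\mathcal E(x)},\qquad \mathcal E(x)=\sum_i\log(1+64Jx_i^2).$$
We will choose $J$ and $\ell$ so that
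$$\sum_{x\in T}K(x)\le1/10\tag{2}$$
for every $1$-separated set $T\subset\{|x|>1/4\}$ of at most $k$ points. This suffices. Indeed, if a source $x_0$ of one signal has no source of the other within $1/4$, then
$$\|\hat\mu_1-\hat\mu_2\|_{L^2(\nu)}\ge\Big|\int K(x-x_0)\,d(\mu_1-\mu_2)\Big|\ge\tfrac12-\tfrac2{10}>\tfrac14.$$

For $x\in T$, let $j=j(x)\ge1$ be the least integer such that deleting the $j$ largest coordinates in modulus leaves norm at most $1/8$. We claim that
$$\mathcal E(x)\ge j\log(1+J/j).\tag{3}$$
If the $j$-th largest square is at least $1/(64j)$, the $j$ largest coordinates give (3). Otherwise, the squares from the $j$-th on are at most $1/(64j)$ and sum to more than $1/64$. By concavity each contributes at least $64jx_i^2\log(1+J/j)$, which again gives (3).

By (3), the points with $j(x)\ge J$ contribute at most $k2^{-\ell J}$ to (2). If $d\ge k$, the choice $J=1$, $\ell=\lceil\log_2(10k)\rceil$ therefore works.

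For smaller $d$, consider the points with $j(x)=j\le J$. Round their $j$ largest coordinates toward zero to the form $z_i/(8\sqrt j)$ with $z_i\in\mathbb Z$, and set the others to zero. Each point moves by less than $1/2$, so this map is injective. Also $e^{-\mathcal E(x)}\le\prod_i(1+z_i^2)^{-1}$. Since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<3.2$, inequality (3) gives
$$\sum_{j(x)=j}K(x)\le\binom dj3.2^j\,(1+J/j)^{-j(\ell-1)}\le\Big(\frac{36\,d}{2^\ell J}\Big)^j.$$
So (2) holds if $2^\ell\ge1000d/J$ and either $J\ge d$ or $2^{\ell J}\ge20k$. For $d\le\log k$, take $J=d$ and $\ell=10$. For $\log k<d<k$, take $J=\lceil n/h\rceil$ and $\ell=\lceil Ch\rceil$, using $d/J\le he^h$. In all three cases $\ell\sqrt J=O(\Lambda)$. ∎

**Bandlimited rounding.** Below the cutoff $\Lambda$, diagonal dominance is unavailable. We replace it by a random rounding of space whose probabilities, up to a common factor, are bandlimited functions of the point being rounded.

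For the rest of this section, fix $\delta\in(0,1/100)$. Constants may depend on $\delta$, but on nothing else. Put
$$\ell=\lceil2/\delta\rceil,\quad q=2/\ell,\quad A=\lceil e^{1/\delta}\rceil,\quad r=\frac{\delta\rho}{4\ell(A+2)},\quad\beta=\frac{\sqrt{\log k}}r.$$
We assume that $\rho\le\frac12\log k$, and that $\beta$ is small enough and $k$ large enough in terms of $\delta$. The assumption on $\beta$ is the hypothesis $\rho\ge C_\eta\sqrt{\log k}$.

Let $I=\mathbb Z\cup\{*\}$, where the extra symbol $*$ is read as $0$ in arithmetic. For a small constant $\kappa>0$, define
$$\psi_*(u)=\operatorname{sinc}^{2\ell}(2u),\qquad \psi_z(u)=\kappa\,(1-\operatorname{sinc}^2u)^\ell\operatorname{sinc}^{2\ell}\Big(\frac{u-z}\ell\Big)\quad(z\in\mathbb Z).$$
For $z\in I^d$, let $y_z=z/r\in\mathbb R^d$, and set
$$\Psi_z(x)=\prod_i\psi_{z_i}(rx_i),\qquad\Phi=\sum_z\Psi_z,\qquad P_x(z)=\frac{\Psi_z(x)}{\Phi(x)},\qquad D(x)=\sum_i\min\{1,r^2x_i^2\}.$$
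Write $\Psi=\Psi_{(*,\dots,*)}$. It is the transform of a product probability measure $\nu_0$ on $[-4\ell r,4\ell r]^d$. Since $\nu_0$ is centered with covariance at most $Cr^2$ times the identity, $\Psi$ is $Cr$-Lipschitz.

**Lemma 3.7.** *If $\kappa$ is small enough, the following hold.*

*(i) $\Psi\le\Phi\le e^{-D/4}$, and $\sum_z\Psi_z(x)^q(1+|x-y_z|^2)\le1$.*

*(ii) If $Z\sim P_x$ and $Y=|y_Z-x|^2$, then $\mathbb EY\le CD(x)/r^2$ and $\operatorname{Var}Y\le CD(x)/r^4$.*

*(iii) $\|\sqrt{P_x}-\sqrt{P_{x'}}\|_{\ell_2}\le Cr|x-x'|$.*

*(iv) For a finitely supported complex measure $\mu$, the vectors $a_z=\int\Psi_z(x)\,(1,x-y_z)\,d\mu\in\mathbb C^{1+d}$ satisfy $\sum_z|a_z|^2\le\|\hat\mu\|^2_{L^2(\nu_0)}$.*

*Proof.* (i) We have $\psi_*(u)^q(1+u^2)\le(1+u^2)^{-1}$, and
$$\sum_{z\in\mathbb Z}\psi_z(u)^q(1+(u-z)^2)\le C\kappa^q\min\{1,u^2\}.$$
For small $\kappa$, the sum over all of $I$ is thus at most $1-\frac14\min\{1,u^2\}$. Multiply over the coordinates, using $\psi_z\le\psi_z^q$ and $r\ge1$.

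(ii) The function $\varphi=\sum_{z\in I}\psi_z$ is bounded below by a positive constant. Near $0$ this follows from the term $\psi_*$, and elsewhere from the integer nearest to $u$. The definitions also give
$$\sum_{z\in I}\psi_z(u)\big((u-z)^2+(u-z)^4\big)\le C\min\{1,u^2\}.$$
The coordinates of $Z$ are independent, so means and variances add.

(iii) Each $\sqrt{\psi_z}$ has derivative at most $C(1+|u-z|)^{-2}$ in modulus. Hence $u\mapsto(\sqrt{\psi_z(u)})_z$ is Lipschitz into $\ell_2$. It remains so after normalization, because $\varphi\ge c$. Squared Hellinger distance is subadditive over products, which gives (iii).

(iv) Let $b$ be the density of a sum of $2\ell$ independent uniform variables on $[-2,2]$, so that $\hat b=\psi_*$. Consider the family $\mathcal F$ of functions $\psi_z(u)$ and $\kappa(u-z)\psi_z(u)$, for $z\in I$. Write each $g\in\mathcal F$ as $g(u)=\int e^{isu}h_g(s)b(s)\,ds$. We claim that
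$$\Big\|\sum_gc_gh_g\Big\|_{L^2(b)}\le\|c\|_2.\tag{4}$$

For $g=\psi_*$ we have $h_g=1$. Every other $g$ vanishes at $0$, so its $h_g$ is orthogonal to $1$. It is therefore enough to prove (4) for those other functions.

For $g=\kappa u\psi_*$, we have $h_g=i\kappa b'/b$. Its norm is at most $C\kappa$, since $b$ vanishes to order $2\ell-1$ at $\pm4\ell$ and is positive in between. The functions indexed by $z\in\mathbb Z$ have spectrum in $[-2\ell-2,2\ell+2]$, where $b\ge c$. They also satisfy $|g(u)|\le C\kappa(1+|u-z|)^{-2}$. For sums of these functions, Plancherel's theorem and Cauchy–Schwarz give
$$\Big\|\sum c_gh_g\Big\|_{L^2(b)}\le C\Big\|\sum c_gg\Big\|_{L^2(\mathbb R)}\le C\kappa\|c\|_2.$$
This proves (4) for small $\kappa$.

Tensor powers and adjoints of contractions are contractions. Hence
$$\sum_{g_1,\dots,g_d\in\mathcal F}\Big|\int\prod_ig_i(rx_i)\,d\mu\Big|^2\le\|\hat\mu\|_{L^2(\nu_0)}^2.$$
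The functions $\Psi_z$ and $\kappa r(x-y_z)_i\Psi_z$ occur as distinct terms of this sum, and $\kappa r\ge1$. ∎

**An $\ell_1$ inequality.** Let $\mu=\mu_1-\mu_2$, where each signal has at most $k$ sources, separation at least $1$, and weights of modulus at most $1$. Group a source of $\mu_1$ with a source of $\mu_2$ if they are within $1/4$, and leave the other sources single. Call these groups *blocks*. Points in different blocks are more than $1/4$ apart.

**Lemma 3.8.** *Suppose that $\|\hat\mu\|_{L^2(\nu_0)}\le\epsilon$, where $\epsilon\ge1/k$. Let $H$ be a function on the sources that is bounded by $1$ and is $1$-Lipschitz on each block. Then*
$$\Big|\int H\Phi\,d\mu\Big|\le Ck^{1/2+\delta}\epsilon.$$

*Proof.* Write the part of $\Phi\mu$ on block $j$ as $\alpha_j\delta_{x_j}+\alpha'_j\delta_{x'_j}$. For a single source, take $\alpha'_j=0$ and $x'_j=x_j$. Put
$$m_j=|\alpha_j+\alpha'_j|+|\alpha'_j|\,|x_j-x'_j|.$$
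It suffices to bound $\sum_jm_j$. Choose a complex affine function $L_j$ with $|L_j(x_j)|\le1$ and $|\nabla L_j|\le1$ such that
$$\alpha_jL_j(x_j)+\alpha'_jL_j(x'_j)=m_j.$$
For $z\in I^d$, set $L^z=L_j$ if $y_z$ is within $1/8$ of a point of block $j$. Set $L^z=0$ if there is no such block. We test $\Phi\mu$ against
$$G(x)=\sum_zP_x(z)L^z(x).$$

1\. *The test has a small value.* Since $|L^z(y_z)|\le2$ and $|\nabla L^z|\le1$, we have $|\int G\Phi\,d\mu|\le3\sum_z|a_z|$. Lemma 3.7(iv) gives $\sum|a_z|^2\le\epsilon^2$. Lemma 3.7(i), summed over the sources, gives $\sum|a_z|^q\le2k$. By Hölder's inequality and $\epsilon\ge1/k$,
$$\sum_z|a_z|\le\epsilon^{\frac{2-2q}{2-q}}(2k)^{\frac1{2-q}}\le2k^{1/2+q}\epsilon.\tag{5}$$

2\. *On block $j$, the function $G$ is close to $L_j$.* Let $W_z=L^z-L_j$, so that
$$\operatorname{err}(x):=G(x)-L_j(x)=\sum_zP_x(z)W_z(x).$$
Put $\omega_z=|W_z(x_j)|+|W_z(x'_j)|+|\nabla W_z|$. For either point $x$ of the block, $W_z$ is identically zero when $|y_z-x|\le1/8$. Otherwise $\omega_z\le C|y_z-x|$.

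Call $x$ *near* if $D(x)\le40\log k$, and *far* otherwise. If $x$ is near, Lemma 3.7(ii) gives $\mathbb EY\le C\beta^2\le1/128$. Then $Y\mathbf 1_{Y>1/64}\le256(Y-\mathbb EY)^2$, and so
$$\big(\mathbb E_{Z\sim P_x}\omega_Z^2\big)^{1/2}\le C\sqrt{\operatorname{Var}Y}\le C\beta/r.\tag{6}$$
In particular, $|\operatorname{err}(x)|\le C\beta$.

If both points of the block are near, write
$$\operatorname{err}(x'_j)-\operatorname{err}(x_j)=\sum_z(P_{x'_j}-P_{x_j})(z)W_z(x'_j)+\sum_zP_{x_j}(z)\big(W_z(x'_j)-W_z(x_j)\big).$$
In the first sum, factor $P'-P=(\sqrt{P'}-\sqrt P)(\sqrt{P'}+\sqrt P)$. Cauchy–Schwarz, Lemma 3.7(iii) and (6) then bound both sums by $C\beta|x_j-x'_j|$. It follows that
$$|\alpha_j\operatorname{err}(x_j)+\alpha'_j\operatorname{err}(x'_j)|\le C\beta m_j.$$

If a point $x$ of the block is far, its coefficient is at most $e^{-D(x)/4}\le k^{-10}$ in modulus. Its contribution to the left side is at most $Ce^{-D(x)/4}\sqrt{D(x)}\le Ck^{-8}$. The other coefficient is at most $m_j+k^{-10}$ in modulus. So in every case the left side is at most $C\beta m_j+Ck^{-8}$.

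3\. Summing over the blocks gives
$$\sum_jm_j\le\Big|\int G\Phi\,d\mu\Big|+C\beta\sum_jm_j+Ck^{-7}.$$
Since $C\beta\le1/2$ and $q\le\delta$, the lemma follows from (5). ∎

**A sharp filter in every dimension.** We need a filter whose values outside the unit ball are about $e^{-\rho}$, and whose coefficients have total mass $k^{o(1)}$. We build a radial filter in a small dimension $B$. The next lemma transfers it to dimension $d$, at a cost that depends only on $B$.

Define the entire function $\Omega_B$ by $\Omega_B(|x|^2)=\mathbb Ee^{i\langle\theta,x\rangle}$, where $\theta$ is uniform on the unit sphere of $\mathbb R^B$. It is bounded by $1$ on $[0,\infty)$. Its power series shows that $\Omega_B'=-\Omega_{B+2}/(2B)$.

**Lemma 3.9.** *Let $u\in\mathbb R^B$ be a rotation-invariant random vector with $|u|\le\rho_1$. Define $F$ by $F(|y|^2)=\mathbb Ee^{i\langle u,y\rangle}$. Let $\lambda\ge2$ and $\gamma=\rho_1^2/(2B)$. For every $d$, there is a real measure $\sigma$ on $[-\rho_1,\rho_1]^d$ with $\|\sigma\|\le60^B$ such that, for all $x\in\mathbb R^d$,*
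$$|\hat\sigma(x)-F(|x|^2)|\le2(60/\lambda)^B\,\Pi(x),\qquad\Pi(x)=\prod_i(1+\lambda\gamma x_i^2).$$

*Proof.* For $S\subseteq[d]$, put
$$F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F\Big(\sum_{i\in S'}x_i^2\Big).$$
Then $F(|x|^2)=\sum_SF_S$. Since $F(w)=\mathbb E\,\Omega_B(|u|^2w)$, we have $|F^{(j)}|\le\gamma^j$ on $[0,\infty)$. As $F_S$ is an iterated difference of $F$, this gives $|F_S|\le\prod_{i\in S}\gamma x_i^2$. Hence
$$\sum_{|S|>B}|F_S|\le\lambda^{-B}\Pi(x).\tag{7}$$

To represent the remaining terms, consider the following polynomial in $y\in\mathbb C^B$:
$$V(y)=\mathbb E\prod_{i=1}^d\Big(1+\frac1B\sum_{b=1}^By_b\big(\cos(u_bx_i)-1\big)\Big).$$
It has three properties.

- For $y\in[0,1]^B$, it is the transform at $x$ of a probability measure on $[-\rho_1,\rho_1]^d$.
- For $\max_b|y_b|\le\lambda$, it is at most $\Pi(x)$ in modulus.
- For $0\le j\le B$, its coefficient of $y_1\cdots y_j$ is $j!\,B^{-j}\sum_{|S|=j}F_S$.

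The last property follows by expanding the product, because $\mathbb E\prod_b\cos(u_bv_b)=F(|v|^2)$ for every $v\in\mathbb R^B$.

By inclusion–exclusion, the same coefficient is the coefficient of $\zeta^j$ in
$$g_j(\zeta)=\sum_{J\subseteq[j]}(-1)^{j-|J|}V(\zeta\mathbf 1_J).$$
We have $|g_j|\le2^B\Pi(x)$ for $|\zeta|\le\lambda$. By Cauchy's estimates, the terms of $g_j$ of degree above $B$ sum to at most $(2/\lambda)^B\Pi(x)$ on $[0,1]$.

Lagrange interpolation writes the coefficient of $\zeta^j$ in any polynomial $g$ of degree at most $B$ as $\sum_{l=0}^Bc_{jl}\,g(l/B)$, where
$$\sum_l|c_{jl}|\le\sum_l\frac{2^BB^B}{l!\,(B-l)!}\le(4e)^B.$$
Define $\sigma$ by
$$\hat\sigma(x)=\sum_{j=0}^B\frac{B^j}{j!}\sum_{l=0}^Bc_{jl}\,g_j(l/B).$$
The first property of $V$ gives $\|\sigma\|\le e^B(4e)^B2^B\le60^B$. The bound on the terms of high degree shows that $\hat\sigma(x)$ differs from $\sum_{|S|\le B}F_S$ by at most $(60/\lambda)^B\Pi(x)$. Adding (7) finishes the proof. ∎

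**Lemma 3.10.** *There are a function $\Gamma$ on $\mathbb R^d$ and a measure $\sigma$ on $[-(1-\delta)\rho,(1-\delta)\rho]^d$ with the following properties.*

*(i) $\Gamma(0)=1$ and $|\Gamma|\le1$.*

*(ii) On $\{|x|\ge1-\delta\}$, both $|\Gamma|$ and the Lipschitz constant of $\Gamma$ are at most $k^{3\delta}e^{-\rho}$.*

*(iii) $\|\sigma\|\le k^\delta$, and $|\Gamma-\hat\sigma\Psi|\le k^{-10}$ everywhere.*

*Proof.* Put $a=1-\delta$, $\rho_1=a\rho$ and $B=\lfloor\delta\log k/\log(60/\delta^2)\rfloor$. Let $(\theta,v)$ be uniform on the unit sphere of $\mathbb R^B\times\mathbb R$. Let $u$ have the law of $\rho_1\theta$ after reweighting by $e^{a\rho_1v}$. By analytic continuation, the function $F$ of Lemma 3.9 is
$$F(w)=\frac{\Omega_{B+1}(\rho_1^2(w-a^2))}{\mathbb Ee^{a\rho_1v}}.$$
Set $\Gamma(x)=F(|x|^2)\Psi(x)$. Property (i) is immediate.

The cap $\{v\ge1-\delta\}$ has probability at least $\delta^{2B}\ge k^{-\delta}$, since $(3/\sqrt{2\delta})^{B+1}$ such caps cover the sphere. As $\rho\le\frac12\log k$, the denominator is at least
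$$k^{-\delta}e^{a^3\rho}\ge k^{-5\delta/2}e^\rho.$$
For $|x|\ge a$, the numerator of $F(|x|^2)$ equals $\mathbb E\cos(\rho_1v\sqrt{|x|^2-a^2})$. It is bounded by $1$, and its derivative in $|x|$ is bounded by $\rho_1+\rho_1^2$. Since $\Psi$ is $Cr$-Lipschitz and $r\le\rho\le\log k$, property (ii) follows for large $k$.

Finally, $B\ge c\log k$, so some constant $\lambda$ makes $2(60/\lambda)^B\le k^{-10}$. The ratio $\rho/r$ is constant and $B\to\infty$, so $\lambda\gamma\le r^2$ for large $k$. Since $\Psi(x)\le\prod_i(1+r^2x_i^2)^{-1}$, we get $\Pi\Psi\le1$. Lemma 3.9 now gives (iii). ∎

**The sampling distribution.** Define
$$\nu_t=\nu_0^{*(t+2)}*\frac{|\sigma|}{\|\sigma\|}\quad(1\le t\le A),\qquad\nu=\frac1{A+1}\sum_{t=0}^A\nu_t.$$
The cutoff of $\nu$ is at most $4\ell r(A+2)+(1-\delta)\rho=\rho$.

**Lemma 3.11 (Main technical lemma).** *The measure $\nu$ is $3k^{-18\delta}e^\rho/\sqrt k$-separating.*

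*Proof.* Let $\mu=\mu_1-\mu_2$ be a difference of admissible signals with $\|\hat\mu\|_{L^2(\nu)}\le3k^{-18\delta}e^\rho/\sqrt k$. For large $k$,
$$\|\hat\mu\|_{L^2(\nu_t)}\le\epsilon:=k^{-17\delta}e^\rho/\sqrt k\qquad(0\le t\le A),$$
and $1/k\le\epsilon\le k^{-17\delta}$.

Call a source *matched* if the other signal has a source within $\delta$ of it. Let $U$ be the set of unmatched sources of both signals. Points of $U$ are more than $\delta$ apart. Every matched source is at distance at least $1-\delta$ from $U$. Each block consists only of matched sources or only of unmatched ones.

We show that $U$ is empty. Suppose not, and translate so that $0\in U$. This does not change $|\hat\mu|$.

1\. *We isolate one point of $U$.* The sums $\mathcal Z_t=\sum_{x\in U}\Phi(x)\Psi(x)^t$ lie in $[1,2k]$. Let $\mathbb E_t$ denote expectation for $X\in U$ drawn with probability proportional to $\Phi\Psi^t$. For $t\ge1$, Jensen's inequality gives
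$$\mathbb E_t\log(1/\Psi(X))\le\log(\mathcal Z_{t-1}/\mathcal Z_t).$$
These bounds sum to at most $2\log k$, while $\sum_{t\le A}1/t\ge1/\delta$. So some $t\in[A]$ satisfies
$$t\,\mathbb E_t\log(1/\Psi(X))\le2\delta\log k.\tag{8}$$

Fix this $t$, draw $X$ as above, and draw $Z\sim P_X$. The joint law of $(X,Z)$ is proportional to $g_z(x)=\Psi(x)^t\Psi_z(x)\le1$. By Lemma 3.7(i),
$$\mathbb E\big[\Psi_Z(X)^{-1/2}\mid X\big]=\sum_z\Psi_z(X)^{1/2}\big/\Phi(X)\le1/\Psi(X).$$
Jensen's inequality and (8) then give
$$\mathbb E\log(1/g_Z(X))\le(t+2)\,\mathbb E\log(1/\Psi(X))\le6\delta\log k.$$
Thus $g_Z(X)\ge k^{-12\delta}$ with probability at least $1/2$.

Also $\mathbb ED(X)\le4\,\mathbb E\log(1/\Psi(X))\le\log k$, so $\mathbb E|y_Z-X|^2\le C\beta^2$ by Lemma 3.7(ii). Let $X'$ be a point of $U$ nearest to $y_Z$. For small $\beta$, we have $X'=X$ with probability at least $0.99$. By Markov's inequality, $\Pr(X=X'\mid Z)\ge0.9$ with probability at least $0.9$.

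These three events have a common outcome. Hence there are $x_0\in U$ and $z\in I^d$ such that $g=g_z$ satisfies
$$g(x_0)\ge k^{-12\delta},\qquad\sum_{x\in U\setminus\{x_0\}}g(x)\le g(x_0)/9.\tag{9}$$

2\. *The measurements make a localized test small.* Let
$$\mathcal I=\int g(x)\,\Gamma(x-x_0)\,d\mu(x).$$
Replacing $\Gamma$ by $\hat\sigma\Psi$ changes $\mathcal I$ by at most $2k^{-9}$. The new integral is $\int\Psi_z\,d\mu'$, where $\mu'$ is $\mu$ multiplied by $\Psi(x)^t(\hat\sigma\Psi)(x-x_0)$.

This multiplier is the transform of a complex measure $\sigma'$ with $|\sigma'|\le\nu_0^{*(t+1)}*|\sigma|$. Thus $\widehat{\mu'}(s)=\int\hat\mu(s+s')\,d\sigma'(s')$. By Cauchy–Schwarz,
$$\|\widehat{\mu'}\|_{L^2(\nu_0)}\le\|\sigma\|\,\|\hat\mu\|_{L^2(\nu_t)}\le k^\delta\epsilon.$$
Lemma 3.7(iv) now gives $|\mathcal I|\le k^{-16\delta}+2k^{-9}$.

3\. *The same test is large.* By (9) and Lemma 3.10(i), the contribution of $U$ to $\mathcal I$ has modulus at least
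$$(\tfrac12-\tfrac19)\,g(x_0)\ge k^{-12\delta}/3.$$
The matched sources contribute $\int H\Phi\,d\mu$, where $H=0$ on $U$ and
$$H(x)=\Psi(x)^tP_x(z)\Gamma(x-x_0)$$
on matched sources. By Lemmas 3.7(iii) and 3.10(ii), both $|H|$ and its Lipschitz constant on each block are at most $Crk^{3\delta}e^{-\rho}$. Lemma 3.8 bounds this contribution by
$$Crk^{1/2+4\delta}e^{-\rho}\epsilon=Crk^{-13\delta}.$$

Steps 2 and 3 give
$$k^{-12\delta}/3\le k^{-16\delta}+2k^{-9}+Crk^{-13\delta}.$$
Since $r\le\log k$, this is false for large $k$. Therefore $U$ is empty. ∎

## 4 Discussions

### 4.1 Consequences for the Huang–Kakade guarantee

At the cutoff used in [1], Theorem 3.3(b) confirms that polynomially small noise is not an information-theoretic requirement. When $d=k^{\Theta(1)}$, Theorem 3.2(c) shows that no algorithm can combine constant noise with a cutoff of smaller order.

If one accepts noise $k^{-1/2-\eta}$, the cutoff can be lowered to $O_\eta(\sqrt{\log k}/\Delta)$. For $d\ge k$, raising it from there to any $o(\log k/\Delta)$ cannot improve the exponent beyond $-1/2$, even with unlimited measurements.

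### 4.2 Open problems

Algorithm 1 decodes by exhaustive search. We do not know whether the trade-off of Theorem 1.3 can be attained in polynomial time.

For unrestricted algorithms, the exact noise exponent at $\rho=\gamma\log k$ remains open. In particular, we do not know whether adaptivity lowers the critical value $\gamma=1/2$.

Finally, at $\rho=(\frac12+\eta)\log k$ we prove tolerance $k^{-o(1)}$, while our proof of constant tolerance needs a larger multiple of $\log k$. It would be interesting to close this gap.

## Auxiliary lemmas

**Lemma A.1.** *For real $u$, we have $\operatorname{sinc}^2u\le(1+u^2/3)^{-1}$.*

*Proof.* Away from the zeros of $\sin u$, the claim is $\sin^{-2}u\ge u^{-2}+1/3$. For $|u|<\pi$, this follows from the Laurent series of $\sin^{-2}u$, whose coefficients are nonnegative. For $|u|\ge\pi$, the right side is less than $1$. ∎

**Lemma A.2 (Sampling).** *Let $\epsilon\le1$, and let $\nu$ be a $3\epsilon$-separating measure on $[-\rho,\rho]^d$. Then Algorithm 1 tolerates noise $\epsilon$ with*
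$$m=O\Big(k^5d\,\epsilon^{-4}\log\frac{kd(1+\rho)}{\epsilon\Delta}\Big).$$
*With probability at least $2/3$, one sample works for all admissible signals and all noise functions.*

*Proof.* The function $|\hat\mu_1(s)-\hat\mu_2(s)|^2$ is at most $4k^2$. It depends on $2k(d+2)$ real parameters, each bounded by $1/\Delta$, where absent sources have weight zero. It is $O(k^2d(1+\rho))$-Lipschitz in these parameters for the sup norm.

Apply Hoeffding's inequality on a net of the parameters. With probability at least $2/3$, the empirical mean of this function is within $5\epsilon^2$ of its mean under $\nu$, for all pairs of signals at once.

The true signal fits the data, so the decoder returns some signal. Its exact measurements differ from the true ones by at most $2\epsilon$ at each sampled frequency. The two signals are therefore within $3\epsilon$ in $L^2(\nu)$, and Definition 3.1 applies. ∎
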